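# A short proof of the functional worst-risk decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor fitted in one environment is often used in another. For functional structural equation models, Kennerberg and Wit (2025) express the worst risk over a class of future shifts through the risks in two observed environments. Their proof, and that of a later abstract version, goes through finite-dimensional truncations of the system. We derive the decomposition from one application of Parseval's identity, with no truncation and no spectral theory. One hypothesis needs correcting. The scaled shift must lie in the closure of the out-of-sample set, which is what the original proof uses. With the closure of the ambient class, as printed, the statement is false. We also give a necessary and sufficient condition for the decomposition, so that every case in which it holds is covered.

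## 1. Introduction

A small risk on the training distribution says little about the risk after that distribution has changed. One remedy is to specify a class of plausible changes and judge a predictor by its worst risk over the class. This is practical when the worst risk can be computed from environments that were actually observed.

For linear structural equation models (SEMs) with finitely many scalar variables, such formulas are well understood. Rothenhäusler et al. (2021) obtained one for *anchor regression*. Kania and Wit (2022) gave the two-environment version that underlies *causal regularization*. Durand et al. (2024) treated vector responses, and Berarducci et al. (2026) replaced the structural model by a constraint on second moments. The mechanism in linear SEMs is that the residual is linear in shift plus noise, so the risk is monotone in the second moment of the shift.

Kennerberg and Wit (2025, Theorem 3.7), henceforth KW, extended the formula to targets and covariates that are random functions. Their proof starts with a continuity lemma, established by discretizing the shifts and the noise, and continues in seven steps. These expand the covariates in eigenfunctions, replace the solution operator by matrices, bound the resulting errors and pass to the limit over finite families of shifts. The closest later work is Kennerberg (2026, Theorem 2.7), set in abstract Hilbert spaces. Its proof, outlined in Section 2.1 of that paper, retains the matrix truncations, the error estimates and the finite families.

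The aim of this paper is to remove all of these. We expand only the residual, in an arbitrary orthonormal (ON) basis. Each coefficient is exactly a linear functional $\langle g_k,\cdot\rangle$ of shift plus noise. The risk under a shift $U$ is therefore the observational risk plus $\sum_k\mathbb E\langle g_k,U\rangle^2$, and the definition of the out-of-sample set bounds this series term by term.

The ingredients are not new. The treatment of a single coefficient is the scalar argument of Rothenhäusler et al. (2021) and Kania and Wit (2022). Summing over a basis is the elementary Hilbert space case of *covariance domination*; see van Neerven (2009, Section 8) for the Gaussian theory in Banach spaces. Our contribution is to show that these two suffice, and to determine exactly when the decomposition holds.

Section 2 recalls the model and Section 3 states the decomposition. Section 4.1 shows that the hypothesis printed in KW is insufficient, and Section 4.2 gives the necessary and sufficient condition. Proofs are in the supplement, and none uses a result from the papers above. The whole proof of the decomposition is in Sections S.1 and S.2.

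## 2. Functional structural equation models

### 2.1. The structural system

Fix $T_1<T_2$, an integer $p\ge1$ and a probability space $(\Omega,\mathcal F,\mathbb P)$. Let $H$ be the real space $L^2([T_1,T_2])$, and give products of Hilbert spaces the sum inner product. Let $\mathcal V=L^2(\Omega;H^{p+1})$, with $\|U\|_{\mathcal V}^2=\mathbb E\|U\|^2$. As usual, elements of $\mathcal V$ are identified with jointly measurable processes. Closures of sets of shifts are taken in $\mathcal V$.

The system is given by a possibly unbounded operator $\mathcal T$ in $H^{p+1}$ such that $I-\mathcal T$ has dense range and a bounded linear inverse on that range. Let $\mathcal S$ be the continuous extension of this inverse to $H^{p+1}$. KW also require the range to be a Lusin space. Our proofs use only that $\mathcal S$ is bounded and linear.

### 2.2. Environments and their risks

Fix a noise $\epsilon\in\mathcal V$ with mean zero. For a shift $U\in\mathcal V$, let $\epsilon_U$ be a copy of $\epsilon$ independent of $U$, on an extension of the probability space. The target and covariates in environment $U$ are
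$$(Y^U,X^U)=\mathcal S(U+\epsilon_U)\in H\times H^p .$$
Shifts need not be centred. The observational environment $O$ is the case $U=0$.

A kernel $\beta\in L^2([T_1,T_2]^2)^p$ defines an operator $B_\beta:H^p\to H$ by
$$(B_\beta x)(t)=\sum_{i=1}^p\int_{T_1}^{T_2}\beta_i(t,\tau)x_i(\tau)\,d\tau ,$$
and $\|B_\beta x\|\le\|\beta\|\,\|x\|$ by the Cauchy–Schwarz inequality. The risk of $\beta$ in environment $U$ is
$$R_U(\beta)=\mathbb E\,\|Y^U-B_\beta X^U\|^2 .$$
Put $M_\beta(y,x)=y-B_\beta x$ and $L_\beta=M_\beta\mathcal S$. Then $L_\beta:H^{p+1}\to H$ is bounded and linear, and
$$Y^U-B_\beta X^U=L_\beta(U+\epsilon_U).\tag{1}$$

## 3. Functional worst risk decomposition

Fix any ON basis $\{\phi_k\}$ of $H$. The following identity describes how the risk depends on the shift.

**Lemma 3.1.** *Let $\beta\in L^2([T_1,T_2]^2)^p$ and $g_k=L_\beta^*\phi_k$. For every $U\in\mathcal V$,*
$$R_U(\beta)-R_O(\beta)=\sum_k\mathbb E\langle g_k,U\rangle^2=\mathbb E\|L_\beta U\|^2 .\tag{2}$$

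KW compare shifts through the matrix $K_U(s,t)$ with entries $\mathbb E[U_s(i)U_t(j)]$. For $g\in H^{p+1}$, Fubini's theorem gives
$$\iint g(s)K_U(s,t)g(t)^T\,ds\,dt=\mathbb E\langle g,U\rangle^2 ,$$
since the corresponding integral of absolute values is at most $\|g\|^2\|U\|_{\mathcal V}^2$. Their Definition 3.2 therefore reads as follows.

**Definition 3.2. Out-of-sample set.** For $A\in\mathcal V$, $\mathcal A\subseteq\mathcal V$ and $\gamma>0$, let
$$C^\gamma_{\mathcal A}(A)=\left\{A'\in\mathcal A:\ \mathbb E\langle g,A'\rangle^2\le\gamma\,\mathbb E\langle g,A\rangle^2\ \text{ for all } g\in H^{p+1}\right\}.$$

Here $A$ is the observed shift. Write $R_+=R_A+R_O$ for the pooled risk and $R_\Delta=R_A-R_O$ for the risk difference.

**Theorem 3.3. Worst risk decomposition.** *Let $A\in\mathcal V$, $\mathcal A\subseteq\mathcal V$ and $\gamma>0$. If $\sqrt\gamma A\in\overline{C^\gamma_{\mathcal A}(A)}$, then for every $\beta\in L^2([T_1,T_2]^2)^p$,*
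$$\sup_{A'\in C^\gamma_{\mathcal A}(A)}R_{A'}(\beta)=\frac12R_+(\beta)+\Big(\gamma-\frac12\Big)R_\Delta(\beta).\tag{3}$$
*Without the closure hypothesis, the right-hand side still bounds $R_{A'}(\beta)$ for every $A'\in C^\gamma_{\mathcal A}(A)$.*

KW print the hypothesis as $\sqrt\gamma A\in\overline{\mathcal A}$. However, Step 7 of their proof chooses an element of $C^\gamma_{\mathcal A}(A)$ arbitrarily close to $\sqrt\gamma A$, and this is precisely the hypothesis above. The shift $\sqrt\gamma A$ satisfies the inequalities of Definition 3.2 with equality, so it belongs to the out-of-sample set of any class that contains it. This gives the following consequence of the printed hypothesis.

**Corollary 3.4.** *Suppose $\sqrt\gamma A\in\overline{\mathcal A}$. Then (3) holds with the supremum taken over $C^\gamma_{\overline{\mathcal A}}(A)$, where it is attained at $\sqrt\gamma A$. If $\mathcal A$ is closed, or more generally contains $\sqrt\gamma A$, then (3) holds as written.*

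**Remark 3.5.** The proof uses three facts about the model:

- the residual is a fixed bounded linear image of $U+\epsilon_U$ in a separable Hilbert space;
- $\mathbb E[\langle g,U\rangle\langle g,\epsilon_U\rangle]=0$ for every $g$;
- $\mathbb E\langle g,\epsilon_U\rangle^2$ does not depend on $U$.

It therefore covers the other index sets allowed by KW, and any bounded operator in place of $B_\beta$. With $\mathbb E$ read as integration against a finite measure, it also proves Theorem 2.7 of Kennerberg (2026), under the same correction of the hypothesis.

## 4. Validity of the decomposition

In this section we show that the correction cannot be avoided, and then identify all classes $\mathcal A$ for which (3) holds. Neither part is needed for Theorem 3.3.

### 4.1. Illustration of the closure hypothesis

**Example 4.1.** Take $p=1$, $\gamma=1$ and $\mathcal T=0$, so that $\mathcal S=I$. Let $A=(\phi,0)$ for a deterministic unit vector $\phi\in H$, and let
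$$\mathcal A=\{0\}\cup\{cA:c>1\}.$$
Then $A\in\overline{\mathcal A}$, but testing Definition 3.2 with $g=(\phi,0)$ gives $C^1_{\mathcal A}(A)=\{0\}$. The left-hand side of (3) is $R_O(\beta)$. Since $L_\beta A=\phi$, Lemma 3.1 shows that the right-hand side is $R_A(\beta)=R_O(\beta)+1$. Thus the printed form of KW's Theorem 3.7 fails for every $\beta$. So does the printed form of Theorem 2.7 of Kennerberg (2026).

The failure can also occur when $\mathcal A$ is a dense linear subspace.

**Example 4.2.** Keep $p=\gamma=1$ and work on $[0,1]$. Let $\mathcal T$ be the zero operator with domain $D=C([0,1])^2$, and let the noise take values in $D$. The range of $I-\mathcal T$ is $D$. It is dense, and it is Lusin as a continuous injective image of a separable Banach space. Again $\mathcal S=I$.

Let $\mathcal A$ consist of the shifts that lie in $D$ almost surely, which is the class in KW's Corollary 3.8. Let $A=(\sqrt2\,1_{[0,1/2]},0)\in\overline{\mathcal A}$. If $A'\in C^1_{\mathcal A}(A)$, testing with a countable ON basis of $A^\perp$ shows that $A'\in\mathbb RA$ almost surely. This line meets $D$ only at zero. Hence $C^1_{\mathcal A}(A)=\{0\}$, and the two sides of (3) again differ by $1$.

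### 4.2. A necessary and sufficient condition

**Theorem 4.3.** *Let $A\in\mathcal V$, $\mathcal A\subseteq\mathcal V$ and $\gamma>0$, with $C^\gamma_{\mathcal A}(A)\neq\emptyset$. Then (3) holds for every $\beta\in L^2([T_1,T_2]^2)^p$ if and only if*
$$\sup_{A'\in C^\gamma_{\mathcal A}(A)}\|\mathcal SA'\|_{\mathcal V}^2=\gamma\|\mathcal SA\|_{\mathcal V}^2 .\tag{4}$$

The proof constructs a single kernel, independent of $\mathcal A$, at which (3) already forces (4). The construction is suggested by von Neumann's theorem on disjoint operator ranges (see ter Elst and Sauter, 2016), but does not use it.

**Remark 4.4.** Necessity relies on the response being infinite-dimensional. Replace $H$ by $\mathbb R$, and take $p=\gamma=1$, $\mathcal S=I$, $A\sim N(0,I_2)$ and $\mathcal A$ the deterministic shifts. The out-of-sample set is the unit disc. Since $\sup_{\|v\|\le1}\langle g,v\rangle^2=\mathbb E\langle g,A\rangle^2$ for every $g$, formula (3) holds. Yet the two sides of (4) are $1$ and $2$.

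## 5. Conclusion

The functional worst-risk decomposition is the scalar argument summed over the coefficients of the residual. The same shift $\sqrt\gamma A$ is worst for every coefficient, so no approximation of the system is needed. The resulting upper bound on the out-of-sample risk holds for any class of shifts, and it is sharp for all kernels exactly under condition (4).

## Supplementary material: Proofs

### S.1. Proof of Lemma 3.1

By (1), the $k$th coefficient of the residual is
$$\langle\phi_k,L_\beta(U+\epsilon_U)\rangle=\langle g_k,U\rangle+\langle g_k,\epsilon_U\rangle .$$
The two summands are independent and square integrable. The second has mean zero and the law of $\langle g_k,\epsilon\rangle$. Parseval's identity and monotone convergence therefore give
$$R_U(\beta)=\sum_k\mathbb E\big(\langle g_k,U\rangle+\langle g_k,\epsilon_U\rangle\big)^2=\sum_k\mathbb E\langle g_k,U\rangle^2+\sum_k\mathbb E\langle g_k,\epsilon\rangle^2 .$$
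For the same reason the last two sums equal $\mathbb E\|L_\beta U\|^2$ and $\mathbb E\|L_\beta\epsilon\|^2=R_O(\beta)$. Both are finite because $L_\beta$ is bounded. ∎

### S.2. Proof of Theorem 3.3

**Step 1: Compare the series term by term.** For $A'\in C^\gamma_{\mathcal A}(A)$, identity (2) and Definition 3.2 give
$$R_{A'}(\beta)\le R_O(\beta)+\gamma\sum_k\mathbb E\langle g_k,A\rangle^2=R_O(\beta)+\gamma R_\Delta(\beta).$$
This is the right-hand side of (3), because $R_O=\frac12R_+-\frac12R_\Delta$.

**Step 2: Approach the bound.** Take $A_n\in C^\gamma_{\mathcal A}(A)$ with $A_n\to\sqrt\gamma A$ in $\mathcal V$. Since $L_\beta$ is bounded, $L_\beta A_n\to\sqrt\gamma L_\beta A$ in $L^2(\Omega;H)$. By (2),
$$R_{A_n}(\beta)\to R_O(\beta)+\gamma\,\mathbb E\|L_\beta A\|^2=R_O(\beta)+\gamma R_\Delta(\beta).\qquad∎$$

### S.3. Proof of Theorem 4.3

**Step 1: Express both gaps through one quadratic form.** Write $C=C^\gamma_{\mathcal A}(A)$. For $A'\in C$ and $g\in H\times H^p$, put
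$$q(g)=\gamma\,\mathbb E\langle g,\mathcal SA\rangle^2,\qquad d_{A'}(g)=q(g)-\mathbb E\langle g,\mathcal SA'\rangle^2 .$$
Definition 3.2, applied to $\mathcal S^*g$, gives $0\le d_{A'}\le q$. For any ON basis $\{e_m\}$ of $H^{p+1}$, Parseval's identity gives
$$\delta(A'):=\gamma\|\mathcal SA\|_{\mathcal V}^2-\|\mathcal SA'\|_{\mathcal V}^2=\sum_m d_{A'}(e_m).\tag{5}$$
Since $g_k=\mathcal S^*M_\beta^*\phi_k$, Lemma 3.1 gives
$$R_O(\beta)+\gamma R_\Delta(\beta)-R_{A'}(\beta)=\sum_k d_{A'}(M_\beta^*\phi_k).\tag{6}$$
Condition (4) says that (5) has infimum zero over $C$. Formula (3) says the same of (6).

Replacing $d_{A'}$ by $q$ in these series gives the finite sums $\gamma\|\mathcal SA\|^2_{\mathcal V}$ and $\gamma R_\Delta(\beta)$. By dominated convergence, each of (5) and (6) tends to zero along a sequence in $C$ if and only if each of its terms does.

**Step 2: Prove sufficiency.** Take $A_n\in C$ with $\delta(A_n)\to0$. Every unit vector belongs to an ON basis, so (5) gives $d_{A_n}(g)\le\|g\|^2\delta(A_n)\to0$ for all $g$. Hence (6) tends to zero for every $\beta$, which proves (3).

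**Step 3: Construct a test kernel.** Let $\{\psi_l\}$ be an ON basis of $H^p$. Since $\sum_kq(\phi_k,0)<\infty$, there are indices $k_1<k_2<\cdots$ with $q(\phi_{k_j},0)\le16^{-j}$. Let $l_1,l_2,\ldots$ be a sequence of positive integers in which each positive integer occurs infinitely often, and define
$$\beta(t,\tau)=\sum_{j\ge1}2^{-j}\phi_{k_j}(t)\,\psi_{l_j}(\tau).$$
The series converges absolutely in $L^2([T_1,T_2]^2)^p$. As $M_\beta^*y=(y,-B_\beta^*y)$, we have
$$M_\beta^*\phi_{k_j}=(\phi_{k_j},0)-2^{-j}(0,\psi_{l_j}),\qquad M_\beta^*\phi_k=(\phi_k,0)\ \text{ for all other }k.\tag{7}$$

**Step 4: Prove necessity.** Suppose (3) holds at this $\beta$, and take $A_n\in C$ along which (6) tends to zero. Put $|g|_n=d_{A_n}(g)^{1/2}$. This is a seminorm, because $d_{A_n}$ is a nonnegative quadratic form. Moreover $|M_\beta^*\phi_k|_n\to0$ for every $k$.

Fix $l$. For each $j$ with $l_j=l$, the triangle inequality, (7) and $d_{A_n}\le q$ give
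$$2^{-j}|(0,\psi_l)|_n\le|M_\beta^*\phi_{k_j}|_n+|(\phi_{k_j},0)|_n\le|M_\beta^*\phi_{k_j}|_n+4^{-j}.$$
Thus $\limsup_n|(0,\psi_l)|_n\le2^{-j}$ for infinitely many $j$, and so $|(0,\psi_l)|_n\to0$.

A second use of (7) and the triangle inequality now gives $|(\phi_k,0)|_n\to0$ for every $k$. The vectors $(\phi_k,0)$ and $(0,\psi_l)$ form an ON basis of $H^{p+1}$. By Step 1, $\delta(A_n)\to0$, which is (4). ∎
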